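\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Stronger Lower Bounds on Long Pauli Manipulation Detection Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ichikawa and Yasunaga proved that a $q$-ary Pauli Manipulation Detection (PMD) code of length $n$, redundancy $\lambda$, and error $\epsilon$ satisfies $\epsilon^2 \geq (1-o(1))q^{-\lambda}$, and asked whether this is tight.
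We improve the bound by a constant factor when $q$ and $\lambda \geq 1$ are fixed and $n$ is sufficiently large.
In this regime $\epsilon^2 > \frac87 q^{-\lambda}$ always holds, and $\epsilon^2 > \sqrt2\, q^{-\lambda}$ holds once $q^\lambda$ exceeds an absolute constant.
Thus, for a small constant $\epsilon$, long binary PMD codes need at least $2\log_2(1/\epsilon)+\frac12$ redundant qubits.
Random codes show that no more than a constant factor can be gained in this regime.
We also give a smaller, strict improvement that holds at every length with $0<\lambda<n$.
\end{abstract}

\section{Introduction}

A Pauli Manipulation Detection (PMD) code is a subspace that every non-identity Pauli operator moves to an almost orthogonal position.
Bergamaschi~\cite{Ber24} defined these codes as a quantum counterpart of Algebraic Manipulation Detection codes~\cite{CDFPW08}, and used them to build approximate erasure codes and tamper-detection codes.
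Formally, a projection $\Pi$ of rank $q^{n-\lambda}$ on $\C^{q^n}$ is an $(n,n-\lambda,\epsilon)_q$-PMD code if $\|\Pi E\Pi\|_\infty \leq \epsilon$ for all Pauli errors $E \neq \bbI$.
The explicit codes of~\cite{Ber24} have redundancy $\lambda = 4\log_q(1/\epsilon)+O(\log_q n)$.
Haar-random encodings have been studied against more general classes of tampering~\cite{BK23,BKR25}.

To our knowledge, the best previous lower bound is that of Ichikawa and Yasunaga~\cite{IY25}:
\begin{equation}\label{eq:IY}
 \epsilon^2 \geq \frac{q^{2n-\lambda}-1}{q^{2n}-1}.
\end{equation}
For constant $\epsilon$ and $n \to \infty$, it gives $\lambda \geq 2\log_q(1/\epsilon)-o(1)$.
Their proof averages over a uniformly random Pauli error, and they left the tightness of the bound open.

The question is also one about subspace packings.
Inequality~\eqref{eq:IY} coincides with the Welch-type bound on block coherence~\cite{LS73}, \cite[Theorem~1]{CTX15}, applied to the $q^{2n}$ Pauli shifts of the code.
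Equality would make the shifts equi-isoclinic, which a dimension count rules out for codes of dimension greater than one~\cite[Theorem~2]{CTX15}.
That argument concerns exact equality only, and leaves open whether long codes can approach~\eqref{eq:IY}.

In this work, we show that at fixed redundancy they cannot.
For every prime power $q$, every integer $\lambda \geq 1$, and all $n \geq n_0(q,\lambda)$, we prove that
\[
 \epsilon^2 > \tfrac87\, q^{-\lambda}, \qquad\text{and}\qquad
 \epsilon^2 > \sqrt2\, q^{-\lambda} \ \text{ if } q^\lambda \geq Q_0,
\]
where $Q_0$ is an absolute constant (Theorem~\ref{thm:main}).
In particular, for fixed $q$ and a sufficiently small constant $\epsilon$, all sufficiently long codes have rate
\[
 R \leq 1-\frac2n\log_q\left(\frac1\epsilon\right)-\frac{\log_q 2}{2n}.
\]
For fixed $q$ and $\lambda$, a standard random construction reaches $\epsilon \leq 2q^{-\lambda/2}+q^{-\lambda}+o(1)$ (Proposition~\ref{prop:random}), so only a constant factor can be gained over~\eqref{eq:IY}.
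Our threshold $n_0(q,\lambda)$ grows very quickly, and Theorem~\ref{thm:main} does not cover, for example, $\lambda$ proportional to $n$.
For arbitrary lengths we prove a weaker bound, which is still strictly larger than~\eqref{eq:IY} whenever $0<\lambda<n$ (Theorem~\ref{thm:finite}).

Our proof uses errors drawn from the Pauli spectrum of the code itself, that is, with probabilities proportional to the squared Pauli coefficients of $\Pi$.
Consider the channel that applies such an error.
If the code nearly meets~\eqref{eq:IY}, the traceless part of $\Pi$ is concentrated near the most negative eigenvalue of this channel, and the channel has no comparably large positive eigenvalue on traceless operators.
We show that, for such a channel, products of almost orthogonal Hermitian operators have almost no weight near the bottom of the spectrum.
The identity $\Pi^2=\Pi$ then lets us construct products that violate this conclusion.

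Several ingredients adapt familiar ideas.
For pure states, the Fourier self-duality of the Pauli spectrum is used in stabilizer testing~\cite{GNW21}.
Our partition of the errors is a spectral regularity argument in the spirit of~\cite{FK99,Sze11}, and the use of odd powers in Lemma~\ref{lem:products} is modeled on Perron--Frobenius theory.
Theorem~\ref{thm:finite} is a degree-two argument of the kind used for Grassmannian codes and designs~\cite{Bac06,Roy10}.

\section{Preliminaries}

\subsection{Operators and Norms}

Let $q$ be a power of a prime $p$, and let $N=q^n$.
For operators on $\C^N$ we use the normalized trace $\tau(A)=\Tr(A)/N$, the inner product $\langle A,B\rangle=\tau(A^\dagger B)$, and its norm $\|A\|_2$.
The operator norm is $\|A\|_\infty$.
Both $\|AB\|_2$ and $\|BA\|_2$ are at most $\|A\|_\infty\|B\|_2$.
We write $A \preceq B$ if $B-A$ is positive semi-definite.

\subsection{Pauli Operators and Pauli Expansions}

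Let $G$ be the additive group $\F_q^n\times\F_q^n$.
For $g=(x,z)\in G$, the Pauli operator $E_g$ is given by
$E_g|y\rangle=e^{2\pi i\,\mathrm{tr}(z\cdot y)/p}|y+x\rangle$, where $\mathrm{tr}:\F_q\to\F_p$ is the field trace.
These operators form an orthonormal basis, and $E_gE_h$ equals $E_{g+h}$ up to a phase.
We have
\[ E_gE_tE_g^\dagger=\chi(g,t)E_t \]
for a non-degenerate bicharacter $\chi$ with $\chi(t,g)=\overline{\chi(g,t)}$.
For a subgroup $H$ of $G$, let $H^\perp=\{g:\chi(g,t)=1 \text{ for all } t\in H\}$.
Then $|H||H^\perp|=N^2$ and $\Exp_{g\in H^\perp}\chi(g,t)=\one_H(t)$.

Put $\widehat A(t)=\langle E_t,A\rangle$.
For $g\in G$ and a function $w$ on $G$, define
\[
 A^{(g)}=E_gAE_g^\dagger, \qquad w\star A=\sum_{t\in G}w(t)\widehat A(t)E_t .
\]
Thus $A^{(g)}=\chi(g,\cdot)\star A$, and all these maps commute with one another.
If $A$ is Hermitian, then $|\widehat A(t)|=|\widehat A(-t)|$, and $w\star A$ is Hermitian for every real even function $w$.

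\subsection{Pauli Averages}

We need two standard twirling identities. The first is the $1$-design property used in~\cite{IY25}.

\begin{lemma}\label{lem:twirl}
For every operator $A$ and every Hermitian operator $B$,
\[
 \Exp_{g\in G}A^{(g)}=\tau(A)\bbI, \qquad
 \Exp_{g\in G}B^{(g)}AB^{(g)}=\sum_{t\in G}|\widehat B(t)|^2A^{(t)} .
\]
\end{lemma}
\begin{proof}
Both follow from $\Exp_{g\in G}\chi(g,t)=\one_{\{0\}}(t)$.
For the second, write the left factor $B^{(g)}$ as $\sum_t\chi(g,t)\widehat B(t)E_t$ and the right factor as the adjoint of this sum.
\end{proof}

\section{PMD Codes and Stronger Lower Bounds}

\begin{definition}[\cite{Ber24}]
An \emph{$(n,k,\epsilon)_q$-PMD code} is an orthogonal projection $\Pi$ of rank $q^k$ on $\C^{q^n}$ such that $\|\Pi E_g\Pi\|_\infty\leq\epsilon$ for all $g\in G\setminus\{0\}$.
Its redundancy is $\lambda=n-k$ and its rate is $R=k/n$.
\end{definition}

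Equivalently, $\|\Pi^{(g)}\Pi^{(h)}\|_\infty\leq\epsilon$ whenever $g\neq h$.
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $Q_0$ with the following property.
For every prime power $q$ and integer $\lambda\geq1$, there is $n_0=n_0(q,\lambda)$ such that every $(n,n-\lambda,\epsilon)_q$-PMD code with $n\geq n_0$ satisfies
\[ \epsilon^2>\tfrac87\,q^{-\lambda}. \]
If $q^\lambda\geq Q_0$, then every such code satisfies
\[ \epsilon^2>\sqrt2\,q^{-\lambda}. \]
\end{theorem}

We write
\[ \alpha=q^{-\lambda}\leq\tfrac12,\qquad \beta=1-\alpha,\qquad \delta=\alpha/\beta\leq 1 . \]
In Sections~\ref{sec:spectrum}--\ref{sec:ineq}, we fix $q$, $\lambda$, and numbers $\epsilon,\eta>0$ with
\begin{equation}\label{eq:standing}
 \eta<\tfrac12,\qquad \alpha\leq\epsilon^2<(1+\eta)\alpha .
\end{equation}
Define $\gamma>0$ by $\eta\delta-3\gamma=(\epsilon^2-\alpha)/\beta$, and note that this quantity is non-negative.
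In those sections $\Pi$ is an $(n,n-\lambda,\epsilon)_q$-PMD code, and $n$ is large enough that $\alpha\epsilon^2+N^{-2}\leq(1+\eta)\alpha^2$.

\subsection{The Pauli Spectrum of a Code}\label{sec:spectrum}

Let $X=\Pi-\alpha\bbI$. Since $\tau(X)=0$ and $\|X\|_2^2=\alpha\beta$,
\[ \nu(t)=\frac{|\widehat X(t)|^2}{\alpha\beta} \]
is an even probability distribution on $G$ with $\nu(0)=0$.
\emph{Expectations and variances without a specified distribution are over independent samples from $\nu$.}
For real functions $w,w'$ on $G$, we have
\begin{equation}\label{eq:parseval}
 \langle w\star X,w'\star X\rangle=\alpha\beta\Exp[ww'] .
\end{equation}
The channel $A\mapsto\Exp_gA^{(g)}$ has the eigenvalues $\theta(t)=\Exp_g\chi(g,t)$, and $\theta$ is real and even.
Set
\[
 u=-\theta/\delta,\qquad M=\Exp_g\Pi^{(g)},\qquad
 Y=u\star X=-\delta^{-1}\Exp_gX^{(g)}=\beta\bbI-M/\delta,
\]
and let $a=\Exp u$ and $b=1-a$.

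\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] For $t\neq0$, we have $-\delta\leq\theta(t)\leq\eta\delta-3\gamma$, and hence $-\eta\leq u(t)\leq1$. Also, $\nu(t)\leq\delta\epsilon^2$.
\item[(ii)] $M\preceq(1+\eta)\delta\bbI$ and $X-\eta\bbI\preceq Y\preceq\beta\bbI$.
\item[(iii)] $0\leq b\leq\eta/\beta$. In particular, $0<a\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\alpha\beta\,\theta(t)=\langle X,X^{(t)}\rangle=\tau(\Pi\Pi^{(t)})-\alpha^2$.
For $t\neq0$, the PMD property gives $0\leq\tau(\Pi\Pi^{(t)})\leq\alpha\epsilon^2$ and $|\widehat X(t)|=|\tau(\Pi E_t^\dagger\Pi)|\leq\alpha\epsilon$.
This proves (i).

For $g\neq0$ we have $\Pi^{(g)}\Pi\Pi^{(g)}\preceq\epsilon^2\Pi^{(g)}$. By Lemma~\ref{lem:twirl},
\[
 \alpha^2\Pi+\alpha\beta M=\Exp_{g\in G}\Pi^{(g)}\Pi\Pi^{(g)}
 \preceq(\alpha\epsilon^2+N^{-2})\bbI\preceq(1+\eta)\alpha^2\bbI .
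\]
Thus $\Pi+M/\delta\preceq(1+\eta)\bbI$. Together with $M\succeq0$, this proves (ii).

Finally, $a\leq 1$ by (i), and $\alpha\beta a=\langle X,Y\rangle=\tau(\Pi Y)\geq\alpha(\beta-\eta)$ by (ii).
\end{proof}

We also need a bound on weighted sums of shifts of the code.

\begin{lemma}\label{lem:sum}
Let $w\geq0$ be a function on $G$, let $W=\sum_sw(s)$, and let $A=\sum_sw(s)\Pi^{(s)}$. Then
\[ A^2\preceq\sum_sw(s)^2\Pi^{(s)}+\epsilon WA, \qquad \|A\|_\infty\leq\max_s w(s)+\epsilon W . \]
\end{lemma}
\begin{proof}
For a vector $v\in\C^N$, put $x_s=\|\Pi^{(s)}v\|$.
By the PMD property and Cauchy--Schwarz,
\[
 \|Av\|^2\leq\sum_sw(s)^2x_s^2+\epsilon\Big(\sum_sw(s)x_s\Big)^2
 \leq\sum_sw(s)^2x_s^2+\epsilon W\sum_sw(s)x_s^2 .
\]
This is the first claim. It implies $A^2\preceq(\max_s w(s)+\epsilon W)A$, which gives the second.
\end{proof}

\subsection{Products of Almost Orthogonal Operators}

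If $u(t)>\eta$, then $\theta(t)$ is negative and exceeds in absolute value every positive eigenvalue $\theta(t')$ with $t'\neq0$.
We select these $t$ with the cutoff
\[ \varphi(x)=\max\left\{0,\frac{x-\eta}{1-\eta}\right\}. \]
The function $\varphi(u)$ takes values in $[0,1]$ and vanishes at $t=0$.

\begin{lemma}\label{lem:products}
There is a function $\zeta$, depending only on $\eta$ and $\delta$, with $\zeta(\sigma)\to0$ as $\sigma\to0$, such that the following holds.
If $D_g$ are Hermitian operators with $\|D_g\|_\infty\leq1$ and $\Exp_{g,h}\tau(D_gD_h)^2\leq\sigma$, then
\[ \Exp_{g,h}\big\|\varphi(u)\star(D_gD_h)\big\|_2^2\leq\zeta(\sigma). \]
\end{lemma}
\begin{proof}
Let $\omega(t)=\Exp_{g,h}|\widehat{D_gD_h}(t)|^2$. Then $\sum_t\omega(t)\leq1$ and $\omega(0)\leq\sigma$.
For $s\in G$, put $C_s=\Exp_gD_gD_g^{(s)}$. By the cyclic property of the trace,
\[
 \sum_t\omega(t)\chi(s,t)=\Exp_{g,h}\tau\big(D_hD_gD_g^{(s)}D_h^{(s)}\big)=\tau(C_sC_s^\dagger)\geq0 .
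\]
Take $s$ to be a sum of $j$ independent samples from $\nu$ and average. This gives $\sum_t\omega(t)\theta(t)^j\geq0$.
For odd $j$, it follows that $\sum_{t\neq0}\omega(t)u(t)^j\leq\sigma\delta^{-j}$.
The negative terms of the last sum total at least $-\eta^j$, by Lemma~\ref{lem:basic}(i).
Hence, for every $y>0$,
\[ \sum_{t:\,u(t)>\eta+y}\omega(t)\leq\frac{\eta^j+\sigma\delta^{-j}}{(\eta+y)^j}. \]
All other $t$ have $\varphi(u(t))\leq2y$. Therefore
\[
 \sum_t\omega(t)\varphi(u(t))^2\leq\zeta(\sigma):=\inf_{y>0,\ j\text{ odd}}\left(4y^2+\frac{\eta^j+\sigma\delta^{-j}}{(\eta+y)^j}\right).
\]
Choosing first $y$ small, then $j$ large, and then $\sigma$ small shows that $\zeta(\sigma)\to0$.
\end{proof}

\subsection{A Partition of the Errors}

We obtain almost orthogonal operators by subtracting local averages from the shifts $X^{(g)}$.
Given a partition of the support of $\nu$, let $\nu_g$ be $\nu$ conditioned on the cell containing $g$, and define
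\[
 \theta_g(t)=\Exp_{s\sim\nu_g}\chi(s,t),\qquad
 T_gA=\Exp_{s\sim\nu_g}A^{(s)}=\theta_g\star A,\qquad
 \kappa(t)=\Exp_g|\theta_g(t)|^2 .
\]
Let $D_g=X^{(g)}-T_gX=\Pi^{(g)}-T_g\Pi$. This operator is Hermitian, and $\|D_g\|_\infty\leq1$.
Finally, let $\rho(s)=\Exp_g\nu_g(s)^2$.
If $s$ lies in the cell $C$, then $\rho(s)=\nu(s)^2/\nu(C)\leq\nu(s)$.

\begin{lemma}\label{lem:partition}
Let $\sigma>0$, and let $n$ be sufficiently large in terms of $\sigma,q,\lambda,\epsilon,\eta$.
Then there are a partition and a subgroup $H$ of $G$ such that
\begin{enumerate}
\item[(a)] $\Exp_{g,h}\tau(D_gD_h)^2\leq\sigma$;
\item[(b)] $\kappa(t)\leq\eta\delta$ for every $t\notin H$;
\item[(c)] $\nu(H)\leq\eta\delta$ and $\|\one_H\star\Pi\|_\infty\leq2\epsilon$;
\item[(d)] $\sum_s\rho(s)\leq\eta\delta$ and $\Exp\kappa\leq2\eta\delta$.
\end{enumerate}
Moreover, $\delta a^2\leq\eta+\eta^2$.
\end{lemma}
\begin{proof}
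(a) On the real Hilbert space of Hermitian operators, the map $Z\mapsto\Exp_g\langle X^{(g)},Z\rangle X^{(g)}$ is positive semi-definite with trace at most $1$.
Let $P$ project onto its eigenspaces with eigenvalue above $\sigma/4$.
The rank of $P$ is at most $4/\sigma$, so the unit ball of its range can be split into at most $L=L(\sigma)$ sets of diameter at most $\sqrt\sigma/2$.
Partition the elements $g$ according to the set containing $PX^{(g)}$.
Then $\|PD_g\|_2\leq\sqrt\sigma/2$.
Subtracting a conditional expectation does not increase a second moment.
So, for Hermitian $Z$ with $\|Z\|_2\leq1$,
\[ \Exp_g\langle Z-PZ,D_g\rangle^2\leq\Exp_g\langle Z-PZ,X^{(g)}\rangle^2\leq\sigma/4 . \]
The triangle inequality gives $\Exp_g\langle Z,D_g\rangle^2\leq\sigma$. Take $Z=D_h$ and average over $h$.

(b) For $t\in G$, regard $v_t:g\mapsto\theta_g(t)$ as a vector in $L^2(\nu)$.
It is the orthogonal projection of $\chi(\cdot,t)$ onto the space of functions that are constant on cells, and $\|v_t\|^2=\kappa(t)\leq1$.
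This space has dimension at most $L$. Split its unit ball into at most $L'=L'(L,\gamma)$ sets of diameter at most $\gamma$.

Let $\Gamma=\{t:\kappa(t)>\eta\delta\}$, and let $S$ be a non-empty subset of $\Gamma$ whose vectors $v_t$ all lie in one of these sets.
Their mean is within $\gamma$ of each of them, so
\[
 \eta\delta-2\gamma<\Big\|\Exp_{t\in S}v_t\Big\|^2
 \leq\Big\|\Exp_{t\in S}\chi(\cdot,t)\Big\|^2
 =\Exp_{t,t'\in S}\theta(t-t')\leq\eta\delta-3\gamma+\frac1{|S|}.
\]
Thus $|S|<1/\gamma$, and $|\Gamma|\leq L'/\gamma$.
Let $H$ be generated by $\Gamma$ and by all $t$ with $\nu(t)>\gamma/L$. Then (b) holds.

(c) The bound $|H|\leq p^{(L+L')/\gamma}$ is independent of $n$ and $\Pi$.
For large $n$, we therefore have $1/|H^\perp|\leq\min\{\gamma,\epsilon\}$. It follows that
\[ \nu(H)=\Exp_{s\in H^\perp}\theta(s)\leq\eta\delta-3\gamma+\frac1{|H^\perp|}\leq\eta\delta-2\gamma . \]
Also, $\one_H\star\Pi=\Exp_{s\in H^\perp}\Pi^{(s)}$ has norm at most $2\epsilon$ by Lemma~\ref{lem:sum}.

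(d) The elements of $H$ contribute at most $\nu(H)$ to $\sum_s\rho(s)$.
In each cell, the remaining elements contribute at most $\gamma/L$.
Hence $\sum_s\rho(s)\leq\nu(H)+\gamma\leq\eta\delta$, and
\[ \Exp\kappa=\Exp_g\ \Exp_{s,s'\sim\nu_g}\theta(s-s')\leq\eta\delta+\sum_s\rho(s)\leq2\eta\delta . \]

For the last claim, note that $\sum_s\nu(s)^2\leq\nu(H)^2+\gamma$. Thus
\[
 \delta^2a^2\leq\Exp\theta^2=\Exp_{g,h}\theta(g-h)\leq\eta\delta-3\gamma+\sum_s\nu(s)^2\leq\eta\delta+\eta^2\delta^2 .
\]
Divide by $\delta$ and use $\delta\leq1$.
\end{proof}

\subsection{The Main Inequality}\label{sec:ineq}

The next lemma combines the last two to give a purely numerical necessary condition.

\begin{lemma}\label{lem:master}
Assume~\eqref{eq:standing}, and suppose that $(n,n-\lambda,\epsilon)_q$-PMD codes exist for infinitely many $n$.
Then there are $b,m\in[0,1]$ such that, with $a=1-b$ and $r=(1+\eta+a)/2$,
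\begin{equation}\label{eq:side}
 b\leq\frac\eta\beta,\qquad m\leq\frac b{1-\eta}+\eta\delta,\qquad \delta a^2\leq\eta+\eta^2,
\end{equation}
and
\begin{multline}\label{eq:master}
 (1-m)(a^2-\eta b-2\alpha)-\frac r2\big(\eta^2m+\eta\delta-(m-b)^2\big)\\
 \leq2\alpha\eta+\frac\eta2\big(\eta\sqrt m+2\sqrt\epsilon\big)^2+\sqrt{8\epsilon\eta^3}.
\end{multline}
\end{lemma}
\begin{proof}
Fix $\sigma>0$ and take a code long enough for Lemma~\ref{lem:partition}.
Let $a$ and $b$ be as in Section~\ref{sec:spectrum}, and define
\[ \phi=\one_{G\setminus H}\,\varphi(u),\qquad \Xi=\phi\star X,\qquad m=1-\Exp\phi . \]
The function $\phi$ is even with values in $[0,1]$, so $\Xi$ is Hermitian.
For $x\in[-\eta,1]$,
\[ 1-\varphi(x)\leq\frac{1-x}{1-\eta},\qquad (\varphi(x)-x)^2\leq\eta^2(1-\varphi(x)). \]
The second inequality is clear for $x\leq\eta$, and for $x\geq\eta$ it follows from $x-\varphi(x)=\eta(1-\varphi(x))$.
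The first inequality and Lemmas~\ref{lem:basic} and~\ref{lem:partition} give~\eqref{eq:side}.
The second, with $\nu(H)\leq\eta\delta$ and $\Exp[\phi-u]=b-m$, gives
\begin{equation}\label{eq:var}
 \Exp\big[\one_{G\setminus H}(\phi-u)^2\big]\leq\eta^2m,\qquad
 \Var(\phi-u)\leq\eta^2m+\eta\delta-(m-b)^2 .
\end{equation}

We estimate the following quantity in two ways:
\[ J=\Exp_{g,h}\tau\big(\Xi^{(g+h)}D_gD_h\big)=\Exp_{g,h}\big\langle X^{(g+h)},\phi\star(D_gD_h)\big\rangle . \]
Since $0\leq\phi\leq\varphi(u)$, Lemmas~\ref{lem:products} and~\ref{lem:partition}(a) imply
\begin{equation}\label{eq:Jsmall}
 |J|\leq\sqrt{\zeta(\sigma)} .
\end{equation}

For a lower bound, expand $D_gD_h=(X^{(g)}-T_gX)(X^{(h)}-T_hX)$.
We use that $\tau$ is invariant under conjugation, that $\Exp_hX^{(-h)}=-\delta Y$, and that $T_g$ depends only on the cell of $g$:
\begin{align*}
 \Exp_{g,h}\tau\big(\Xi^{(g+h)}X^{(g)}X^{(h)}\big)
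 &=\Exp_{g,h}\tau\big(\Xi X^{(-h)}X^{(-g)}\big)=\delta^2\tau(\Xi Y^2),\\
 -\Exp_{g,h}\tau\big(\Xi^{(g+h)}(T_gX)X^{(h)}\big)
 &=\delta\Exp_g\tau\big(\Xi^{(g)}(T_gY)X\big)=\delta\Exp_g\tau\big((T_g\Xi)(T_gY)X\big),\\
 \Exp_{g,h}\tau\big(\Xi^{(g+h)}(T_gX)(T_hX)\big)
 &=\Exp_{g,h}\tau\big((T_gT_h\Xi)(T_gX)(T_hX)\big).
\end{align*}
The remaining cross term is the complex conjugate of the second line. Hence
\begin{equation}\label{eq:Jsplit}
 J=\alpha\beta\delta^2(S_1+2S_2+S_3),
\end{equation}
where
\[
 S_1=\frac{\tau(\Xi Y^2)}{\alpha\beta},\quad
 S_2=\frac{\mathrm{Re}\Exp_g\tau((T_g\Xi)(T_gY)X)}{\alpha\beta\delta},\quad
 S_3=\frac{\Exp_{g,h}\tau((T_gT_h\Xi)(T_gX)(T_hX))}{\alpha\beta\delta^2}.
\]

\medskip\noindent\emph{The term $S_1$.}
Write $\Xi=(1-m)X+\Xi'$ and $Y=aX+Y'$.
By~\eqref{eq:parseval}, $\Xi'$ is orthogonal to $X$, and it is traceless.
Since $\Pi^2=\Pi$, the operator $X^2$ lies in the span of $\bbI$ and $X$, so $\langle\Xi',X^2\rangle=0$.
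We have $\tau(\Pi Y)=\alpha\beta a$ and $\tau(Y^2)\leq\alpha\beta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:XY2}
 \tau(XY^2)=\tau(\Pi Y^2)-\alpha\tau(Y^2)\geq\frac{\tau(\Pi Y)^2}\alpha-\alpha^2\beta=\alpha\beta(\beta a^2-\alpha).
\end{equation}

Next, $Y^2-a^2X^2=YY'+Y'(aX)$.
The spectrum of $Y$ lies in $[-\alpha-\eta,\beta]$ by Lemma~\ref{lem:basic}(ii), and that of $aX$ lies in $[-a\alpha,a\beta]$.
The half-lengths of these intervals add up to $r$, and their midpoints add up to $r-\ell$, where $\ell=\eta+\alpha(1+a)$.
Subtracting the midpoints from $Y$ and $aX$ gives
\[ \big\|Y^2-a^2X^2-(r-\ell)Y'\big\|_2\leq r\|Y'\|_2 . \]
Consequently,
\[
 \langle\Xi',Y^2\rangle\geq(r-\ell)\langle\Xi',Y'\rangle-r\|\Xi'\|_2\|Y'\|_2
 \geq-\ell\langle\Xi',Y'\rangle-\frac r2\|\Xi'-Y'\|_2^2 .
\]
Here $\langle\Xi',Y'\rangle=\alpha\beta\Exp[\phi\,(u-a)]\leq\alpha\beta(1-m)b$ and $\|\Xi'-Y'\|_2^2=\alpha\beta\,\Var(\phi-u)$.
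Combine this with~\eqref{eq:var} and~\eqref{eq:XY2}. Since $\beta a^2-\alpha-\ell b=a^2-\eta b-2\alpha$, we obtain
\begin{equation}\label{eq:S1}
 S_1\geq(1-m)(a^2-\eta b-2\alpha)-\frac r2\big(\eta^2m+\eta\delta-(m-b)^2\big).
\end{equation}

\medskip\noindent\emph{The term $S_2$.}
On Hermitian operators, consider the symmetric positive semi-definite form
\[ \calB(A,A')=\frac{\mathrm{Re}\Exp_g\tau((T_gA)(T_gA')\Pi)}{\alpha\beta\delta}. \]
By $X=\Pi-\alpha\bbI$, Lemma~\ref{lem:partition}(b), and polarization,
\[
 S_2=\calB(\Xi,Y)-\frac\alpha\delta\Exp[\kappa\phi u]\geq-\frac14\calB(\Xi-Y,\Xi-Y)-\alpha\eta .
\]
Split $\Xi-Y=A_0+A_1$, where $A_0=\one_{G\setminus H}\star(\Xi-Y)$ and $A_1=-\one_H\star Y$.
By Lemma~\ref{lem:partition}(b) and~\eqref{eq:var},
\[ \calB(A_0,A_0)\leq\delta^{-1}\Exp\big[\one_{G\setminus H}\,\kappa\,(\phi-u)^2\big]\leq\eta^3m . \]
As $H$ is a subgroup, $(T_gA_1)^2$ lies in the span of $\{E_t:t\in H\}$.
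We may therefore replace $\Pi$ by $\one_H\star\Pi$ in $\calB(A_1,A_1)$. Parts (c) and (d) of Lemma~\ref{lem:partition} then give
\[ \calB(A_1,A_1)\leq2\epsilon\,\delta^{-1}\Exp[\one_H\,\kappa\,u^2]\leq4\epsilon\eta . \]
The triangle inequality for $\calB$ yields
\begin{equation}\label{eq:S2}
 2S_2\geq-2\alpha\eta-\frac\eta2\big(\eta\sqrt m+2\sqrt\epsilon\big)^2 .
\end{equation}

\medskip\noindent\emph{The term $S_3$.}
Let $V=\Exp_g(T_gX)^2$. Then $\tau(V)=\alpha\beta\Exp\kappa\leq2\alpha\beta\eta\delta$.
The first part of Lemma~\ref{lem:sum}, with $w=\nu_g$, shows that
\[ V=\Exp_g(T_g\Pi)^2-2\alpha M+\alpha^2\bbI\preceq\sum_s\rho(s)\Pi^{(s)}+\epsilon M+\alpha^2\bbI . \]
We have $\rho(s)\leq\nu(s)\leq\delta\epsilon^2$ and $\sum_s\rho(s)\leq\eta\delta$.
By the second part of Lemma~\ref{lem:sum} and Lemma~\ref{lem:basic}(ii),
\[ \|V\|_\infty\leq\delta\epsilon^2+\epsilon\eta\delta+\epsilon(1+\eta)\delta+\alpha^2\leq4\epsilon\delta, \]
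where we used $\alpha\leq\delta$ and $\alpha\leq\epsilon^2\leq\epsilon$. Therefore
\[
 \Exp_{g,h}\|(T_gX)(T_hX)\|_2^2=\tau(V^2)\leq8\alpha\beta\epsilon\eta\delta^2,\qquad
 \Exp_{g,h}\|T_gT_h\Xi\|_2^2=\alpha\beta\Exp[\kappa^2\phi^2]\leq\alpha\beta\eta^2\delta^2 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:S3}
 |S_3|\leq\sqrt{8\epsilon\eta^3}.
\end{equation}

\medskip
Equations~\eqref{eq:Jsmall}, \eqref{eq:Jsplit}, and~\eqref{eq:S1}--\eqref{eq:S3} show that $(b,m)$ satisfies~\eqref{eq:master} up to an additive error of $\sqrt{\zeta(\sigma)}/(\alpha\beta\delta^2)$.
Let $\sigma\to0$, choosing a sufficiently long code for each $\sigma$.
Any limit point of the resulting pairs $(b,m)\in[0,1]^2$ satisfies~\eqref{eq:side} and~\eqref{eq:master}.
\end{proof}

\subsection{Bounds on the Error and the Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:master} remains valid when $\epsilon^2=(1+\eta)\alpha$ with $0<\eta<1/2$: apply it with $\eta'$ decreasing to $\eta$, and take a limit point of the pairs $(b,m)$.
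A code with smaller error is also a code with error $\epsilon$.
It is thus enough to show that~\eqref{eq:side} and~\eqref{eq:master}, with $\epsilon^2=(1+\eta)\alpha$, have no common solution for $\eta=1/7$, and none for $\eta=\sqrt2-1$ when $q^\lambda$ is large.

\medskip\noindent\emph{The case $\eta=1/7$.}
For $q^\lambda=2,3,4,5$, the lower bound $\delta(1-\eta/\beta)^2$ on $\delta a^2$ equals $\frac{25}{49}$, $\frac{121}{392}$, $\frac{289}{1323}$, $\frac{529}{3136}$, respectively.
Each value exceeds $\eta+\eta^2=\frac8{49}$, contradicting~\eqref{eq:side}.

Otherwise $q^\lambda\geq7$, since it is a prime power. Then
\[
 \alpha\leq\tfrac17,\quad \delta\leq\tfrac16,\quad b\leq\tfrac16,\quad
 m\leq\tfrac7{36}+\tfrac1{42}<0.22,\quad r\leq\tfrac{15}{14},\quad \epsilon\leq\tfrac{\sqrt8}7<0.405 .
\]
The left-hand side of~\eqref{eq:master} is at least
\[ 0.78\left(\frac{25}{36}-\frac1{42}-\frac27\right)-\frac{15}{28}\left(\frac{0.22}{49}+\frac1{42}\right)>0.28 . \]
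The right-hand side is at most $0.041+0.129+0.098<0.27$, a contradiction.

\medskip\noindent\emph{The case $\eta=\sqrt2-1$.}
Suppose that solutions exist for arbitrarily large values of $q^\lambda$.
Along these values $\alpha,\delta,\epsilon\to0$, so some $(b,m)\in[0,\eta]\times[0,1]$ satisfies
\[ \Phi(b,m):=(1-m)(a^2-\eta b)-\frac r2\big(\eta^2m-(m-b)^2\big)-\frac{\eta^3m}2\leq0, \]
where again $a=1-b$ and $r=(1+\eta+a)/2$.
On this rectangle $a>1/2$, $r\geq1$, and $2a+\eta-r>0$. Hence
\[
 \frac{\partial\Phi}{\partial b}=-(1-m)(2a+\eta-r)-ra+\frac14\big(\eta^2m-(m-b)^2\big)<0 .
\]
Put $c=\eta^2(3+\eta)/2=0.2928\ldots$. Using $1-2\eta=\eta^2$ and minimizing over $m$, we get
\[
 \Phi(b,m)\geq\Phi(\eta,m)=\eta^2-cm+\frac{(m-\eta)^2}2\geq\eta^2-c\eta-\frac{c^2}2>0.007,
\]
a contradiction.
The conditions~\eqref{eq:side} and~\eqref{eq:master} depend on $q$ and $\lambda$ only through $q^\lambda$, so the resulting threshold $Q_0$ is absolute.
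\end{proof}

For constant error, Theorem~\ref{thm:main} translates into bounds on the redundancy and the rate.

\begin{corollary}\label{cor:rate}
Fix $q$ and $\epsilon\in(0,1)$. Let $C=\sqrt2$ if $\epsilon^2\leq1/Q_0$, and $C=8/7$ otherwise.
For all sufficiently large $n$, every $(n,n-\lambda,\epsilon)_q$-PMD code satisfies
\[
 \lambda>2\log_q\left(\frac1\epsilon\right)+\log_qC, \qquad\text{that is,}\qquad
 R<1-\frac2n\log_q\left(\frac1\epsilon\right)-\frac{\log_qC}n .
\]
\end{corollary}
\begin{proof}
Since $\epsilon<1$, we have $\lambda\geq1$.
Only finitely many $\lambda$ satisfy $q^\lambda\epsilon^2\leq\sqrt2$. Take $n\geq n_0(q,\lambda)$ for all of them.
The first bound of Theorem~\ref{thm:main} gives $q^\lambda\epsilon^2>8/7$.
If $\epsilon^2\leq1/Q_0$, this forces $q^\lambda\geq Q_0$, and the second bound applies.
\end{proof}

\subsection{A Bound for Every Length}

The second identity of Lemma~\ref{lem:twirl} also improves~\eqref{eq:IY} without any assumption on the length.

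\begin{theorem}\label{thm:finite}
Let $N=q^n$ and $K=q^{n-\lambda}$, where $n\geq1$. Every $(n,n-\lambda,\epsilon)_q$-PMD code satisfies
\[ \epsilon^2\geq\frac{NK-1}{N^2-1}+\frac{N(K-1)(N-K)}{(N^2-1)(NK-1)} . \]
\end{theorem}
\begin{proof}
Put $f(t)=\tau(\Pi\Pi^{(t)})/\alpha$ and $\mu(t)=|\widehat\Pi(t)|^2/\alpha$, where $\alpha=K/N$.
Then $f(0)=1$, $\sum_tf(t)=NK$, $\mu(0)=\alpha$, and $\sum_t\mu(t)=1$.
Let $W=1+\epsilon^2(NK-1)$.
We have $f(t)=\sum_s\mu(s)\chi(t,s)$, and $0\leq f(t)\leq\epsilon^2$ for $t\neq0$. By Parseval's identity,
\[ N^2\sum_t\mu(t)^2=\sum_tf(t)^2\leq W . \]
For $g\neq0$ we have $\tau((\Pi\Pi^{(g)})^2)\leq\epsilon^2\alpha f(g)$. Thus, by Lemma~\ref{lem:twirl},
\[ \alpha^2\sum_t\mu(t)f(t)=\Exp_{g\in G}\tau\big((\Pi\Pi^{(g)})^2\big)\leq\frac{\alpha W}{N^2}. \]
The function $f+N\mu$ has value $K+1$ at $0$ and sum $N(K+1)$.
Applying Cauchy--Schwarz to its other $N^2-1$ values, we find
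\[ \frac{2N(K+1)^2}{N+1}\leq\sum_t\big(f(t)+N\mu(t)\big)^2\leq2W\left(1+\frac1K\right). \]
So $W\geq NK(K+1)/(N+1)$, which rearranges to the claim.
\end{proof}

The first term in Theorem~\ref{thm:finite} is the bound~\eqref{eq:IY}, and the second is positive whenever $0<\lambda<n$.
The relative gain is less than $1/K$, so it vanishes in the regime of Theorem~\ref{thm:main}.

\subsection{Comparison with Random Codes}

We finish by bounding the room left above Theorem~\ref{thm:main}.
The following is a routine consequence of known results on random matrices; see~\cite[Theorem~7]{CTX15} for a related statement about independent random subspaces.

\begin{proposition}\label{prop:random}
For fixed $q$ and $\lambda\geq1$, there are $(n,n-\lambda,\epsilon)_q$-PMD codes with $\epsilon\leq2q^{-\lambda/2}+q^{-\lambda}+o(1)$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Let $Q=q^\lambda$. Let $A$ be a unitary on the first $\lambda$ qudits whose eigenvalues are the $Q$-th roots of unity.
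Put $\Pi_0=Q^{-1}\sum_{j=0}^{Q-1}A^j$ and $\Pi=U\Pi_0U^\dagger$, where $U$ is Haar-random.
Up to a phase, each $E_g$ with $g\neq0$ has the $p$-th roots of unity as eigenvalues, with equal multiplicities.
Hence the distribution of $\|\Pi E_g\Pi\|_\infty$ is the same for all $g\neq0$.

By strong asymptotic freeness~\cite[Theorem~1.4]{CM14}, the norm of any fixed polynomial in $UAU^\dagger$ and such an operator of order $p$ converges almost surely to its norm at the generators $v,z$ of the reduced $C^*$-algebra of $\Z_Q*\Z_p$.
Let $e=Q^{-1}\sum_jv^j$. Then $eze=Q^{-1}\big(\sum_jv^jzv^{-j}\big)e$, and the summands are free unitaries of trace zero.
By Voiculescu's inequality~\cite{Voi98} (see also~\cite{JPX07}), a sum of $Q$ such unitaries has norm at most $2\sqrt Q+1$.
Thus the mean of $\|\Pi E_g\Pi\|_\infty$ is at most $2Q^{-1/2}+Q^{-1}+o(1)$.

This norm is a $2$-Lipschitz function of $U$ in the unnormalized Hilbert--Schmidt metric.
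By concentration on the unitary group~\cite{MM13}, it exceeds its mean by $y$ with probability at most $\exp(-\Omega(Ny^2))$.
Take $y=N^{-1/4}$ and apply a union bound over the $N^2-1$ errors.
\end{proof}

Let $\epsilon_q(n,\lambda)$ be the least error of a $q$-ary PMD code of length $n$ and redundancy $\lambda$.
For $q^\lambda\geq Q_0$, we have shown that
\[
 \sqrt2\leq\liminf_{n\to\infty}q^\lambda\epsilon_q(n,\lambda)^2
 \leq\limsup_{n\to\infty}q^\lambda\epsilon_q(n,\lambda)^2\leq\big(2+q^{-\lambda/2}\big)^2,
\]
whereas~\eqref{eq:IY} gives the lower bound $1$.
We do not claim that $8/7$ or $\sqrt2$ is optimal.
We leave open the exact constant, and whether a constant-factor improvement holds when $\lambda$ is proportional to $n$.

\end{document}
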